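# A short proof of validity and consistency for deep anytime-valid tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the main theorem of Pandeva, Forré, Ramdas and Shekhar (2024), which says that their deep anytime-valid test has level $\alpha$ and power one. Both claims follow from one identity for stopped sums, applied to the wealth under the null and to its logarithm under the alternative. The proof has three advantages: 1) it uses only the tower property and Fatou's lemma, 2) it never estimates the fluctuations of the wealth, 3) it replaces the assumed growth of order $\sqrt{\log t/t}$ per round by the weaker requirement that the growth rates have a divergent sum. An example shows that no summable rate suffices.

## 1 Introduction

We revisit the problem of deciding whether two known transformations of the data have the same law. Let $Z_1,Z_2,\ldots$ be i.i.d. draws from an unknown distribution $P_Z$ on a space $\mathcal Z$, and let $\mathcal T_1,\mathcal T_2:\mathcal Z\to\mathcal W$ be measurable maps. The hypotheses are
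$$
H_0:\ \mathcal T_1(Z)\overset{d}{=}\mathcal T_2(Z)\qquad\text{vs.}\qquad H_1:\ \mathcal T_1(Z)\overset{d}{\neq}\mathcal T_2(Z). \tag{1}
$$

In the deep anytime-valid test (DAVT) of Pandeva et al. (2024), a model trained on past data bets on each new mini-batch, and $H_0$ is rejected once the wealth reaches $1/\alpha$. Write $a_t$ for the expected log-return per observation of the model trained on $t$ batches. The main theorem of that paper (its Proposition 4.2) states that DAVT has level $\alpha$ and power one if, for a positive constant $c$,
$$
\liminf_{t\to\infty}\frac{a_t}{2c\sqrt{\log t/t}}>1\quad\text{almost surely under }H_1. \tag{2}
$$

**Contributions.** Our main contribution is a short, self-contained proof of this theorem, given in full in Appendix A.1. The original argument shows that the accumulated growth eventually outweighs the noise in the log-wealth. This comparison can be skipped. Up to the time of rejection the wealth is bounded above, so the expected growth accumulated by then is bounded too. A bettor whose accumulated growth tends to infinity must therefore reject.

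The argument works whenever $\sum_t a_t=+\infty$, and so it covers (2) for every $c>0$ (Proposition 4.2). Proposition 4.4 shows that this divergence cannot be replaced by any summable lower bound on $a_t$.

## 2 Motivating Applications

We recall two instances of (1) from Pandeva et al. (2024). A special case of the second shows what is gained by weakening (2).

**Example 2.1** (Two-sample testing). Let $Z=(X,Y)$, and let $\mathcal T_1,\mathcal T_2$ be the two coordinate projections. The null then reads $P_X=P_Y$.

**Example 2.2** (Symmetry testing). Let $Z\in\{-1,1\}$, $\mathcal T_1(z)=z$ and $\mathcal T_2(z)=-z$, so that the null describes a fair coin. A stake $\theta\in[0,1/4]$ multiplies the wealth by $1+\theta Z$. Suppose that $\mathbb P(Z=1)=3/4$. Since $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$,
$$
\theta/4\ \le\ \mathbb E[\log(1+\theta Z)]\ \le\ \theta/2. \tag{3}
$$
Stakes of order $t^{-1/2}$, or of order $1/t$, thus violate (2) for every $c>0$. Their growth rates still have a divergent sum, so our result gives power one for them.

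## 3 Related Work

DAVT is an instance of *testing by betting* (Shafer, 2021). Pandeva et al. (2024) obtain its level from the inequality of Ville (1939). For consistency, they center the log-wealth and apply Azuma's inequality to define a high-probability event. On that event they absorb the rejection threshold into the deviation bound. They then compare the Cesàro means of $(a_t)$ with $\sqrt{\log t/t}$ and finish by bounded convergence. The rate and the constant in (2) both come from Azuma's inequality. Richter et al. (2025) assume a condition of the same form for a test with a tolerance parameter, and Xu et al. (2026) invoke the original theorem.

Related consistency results concern linear growth or fixed bets. Pandeva et al. (2022, Theorem 3.4) assume positive average growth. Ramdas (2026, Proposition C.2) obtains a linear growth rate using variance bounds for the centered log-returns. Forré (2026, Proposition 3.10) and Clerico et al. (2026, Proposition 5) treat a fixed bet, for which the log-wealth is a random walk.

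The tools we use are classical. Our identity is the conditional form of Wald's (1944) identity, and our type-I error argument is the usual proof of Ville's inequality. Combining Wald's identity with a bound on the overshoot is a standard way to bound expected stopping times; see Agrawal et al. (2025) for a recent use. Stopping just before a predictable sum crosses a fixed level is also standard, as in Robbins and Siegmund (1971).

The closest general result is that a martingale with bounded increments almost surely either converges or oscillates between $-\infty$ and $+\infty$ (Durrett, 2019, Theorem 4.3.1). Our consistency statement could be deduced from it, and our stopping time is modeled on its proof. That proof, however, rests on the martingale convergence theorem, which we do not need. What we contribute is the direct argument for DAVT, and we claim no new result about martingales.

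## 4 Methodology

The data arrive in mini-batches $B_t=(Z_{(t-1)b+1},\ldots,Z_{tb})$ of a fixed size $b\ge1$. Let $\mathcal F_t=\sigma(B_1,\ldots,B_t)$, with $\mathcal F_0$ trivial. The guarantee of interest goes back to Darling and Robbins (1968).

**Definition 4.1.** Let $\alpha\in(0,1)$. A stopping time $\gamma$, read as the time of rejection, is a *level-$\alpha$ test of power one* if
$$
\mathbb P_{H_0}(\gamma<\infty)\le\alpha\qquad\text{and}\qquad\mathbb P_{H_1}(\gamma<\infty)=1 .
$$

**The sequential test.** We use the construction of Pandeva et al. (2024), with no limit on the number of rounds. Fix $q\in(0,1/2)$ and a jointly measurable family of models $g_\theta:\mathcal W\to[-q,q]$, $\theta\in\Theta$. The payoff of a model is
$$
\widetilde g_\theta(z)=g_\theta(\mathcal T_1(z))-g_\theta(\mathcal T_2(z)).
$$
A *learning algorithm* is any sequence $(\theta_t)_{t\ge0}$ in which $\theta_t$ is $\mathcal F_t$-measurable. Randomized training is covered by adding to every $\mathcal F_t$ a seed that is independent of the data. The betting score, the wealth and the rejection time are
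$$
S_t=\prod_{j=1}^b\bigl(1+\widetilde g_{\theta_{t-1}}(Z_{(t-1)b+j})\bigr),\qquad
W_t=\prod_{s=1}^tS_s,\qquad
\gamma=\inf\{t\ge1:W_t\ge1/\alpha\},
$$
with $W_0=1$ and $\inf\emptyset=\infty$. Note that $0<(1-2q)^b\le S_t\le2^b$.

**Accumulated growth.** For a fresh draw $Z\sim P_Z$, independent of $\mathcal F_t$, put
$$
a_t=\mathbb E\bigl[\log(1+\widetilde g_{\theta_t}(Z))\mid\mathcal F_t\bigr].
$$
Since $B_s$ is independent of $\mathcal F_{s-1}$, the growth accumulated over $t$ rounds is
$$
G_t:=\sum_{s=1}^t\mathbb E[\log S_s\mid\mathcal F_{s-1}]=b\,(a_0+\cdots+a_{t-1}),\qquad G_0=0. \tag{4}
$$
The terms may be negative, and $G_{t+1}$ is $\mathcal F_t$-measurable. We can now state the theorem in its strengthened form.

**Proposition 4.2.** *Every learning algorithm satisfies $\mathbb P_{H_0}(\gamma<\infty)\le\alpha$. If*
$$
G_t\to+\infty\quad\text{almost surely under }H_1, \tag{5}
$$
*then also $\mathbb P_{H_1}(\gamma<\infty)=1$. In particular, $\gamma$ is a level-$\alpha$ test of power one whenever (2) holds for some $c>0$.*

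See Appendix A.1 for the proof.

**Remark 4.3.** One can shorten the original proof by using Chebyshev's inequality in place of Azuma's. That version still needs a variance bound for $\log W_t-G_t$, and a lower bound on $G_t$ that beats the noise level $\sqrt t$. Our proof needs neither estimate, and $G_t$ may diverge arbitrarily slowly.

The next result identifies exactly which deterministic rates can take the place of the one in (2). It is not used in the proof of Proposition 4.2.

**Proposition 4.4.** *Fix $\alpha$, $b$, $q$ and nonnegative numbers $(\varepsilon_t)_{t\ge0}$. Consider the condition that, almost surely under $H_1$, $a_t\ge\varepsilon_t$ for all large $t$. If $\sum_t\varepsilon_t=\infty$, this condition implies power one. If $\sum_t\varepsilon_t<\infty$, there are an alternative, a model class and a learning algorithm for which the condition holds and the test never rejects.*

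See Appendix A.2 for the proof.

## 5 Extension to the Randomization Hypothesis

Pandeva et al. (2024, Section 5) also test whether $\mathcal T_1(Z)\overset{d}{=}\mathcal T_2(Z)$ for all $\mathcal T_1\in\mathcal O_1$ and $\mathcal T_2\in\mathcal O_2$, where $\mathcal O_1,\mathcal O_2$ are finite sets of operators. They do so by averaging the payoff over all pairs of operators.

Our proof uses only two properties of the payoff: it lies in $[-2q,2q]$, and it has mean zero under the null for each fixed $\theta$. Averaging preserves both. Proposition 4.2 therefore holds for this test too, with $a_t$ computed from the averaged payoff.

## 6 Discussion

We have derived both guarantees for DAVT from a single first-moment identity, under a weaker assumption on the learning algorithm.

The same computation bounds the expected rejection time, a question raised in Remark 4.3 of Pandeva et al. (2024). Suppose that $a_t\ge\delta$ for all $t\ge N$, where $\delta>0$ is a constant and $N\ge0$ is a random index. With $\ell=-\log(1-2q)$ we always have $a_t\ge-\ell$, so $G_t\ge b\delta t-b(\delta+\ell)N$ for all $t$. Inequality (7) below also holds with $\gamma$ in place of $\tau_k$, because $W_{t\wedge\gamma}\le2^b/\alpha$. Monotone convergence then gives
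$$
\mathbb E[\gamma]\le\frac{\log(2^b/\alpha)}{b\delta}+\Bigl(1+\frac{\ell}{\delta}\Bigr)\mathbb E[N].
$$

Like (2), condition (5) is an assumption about training. Verifying it for a given architecture and optimizer is a separate problem that we do not address.

## A Deferred Proofs

### A.1 Proof of Proposition 4.2

If $\tau$ is a stopping time, then $\{\tau\ge s\}\in\mathcal F_{s-1}$. For bounded random variables $X_1,\ldots,X_t$, the tower property applied to each $X_s\mathbf 1_{\{\tau\ge s\}}$ therefore gives
$$
\mathbb E\Bigl[\sum_{s=1}^{t\wedge\tau}X_s\Bigr]=\mathbb E\Bigl[\sum_{s=1}^{t\wedge\tau}\mathbb E[X_s\mid\mathcal F_{s-1}]\Bigr]. \tag{6}
$$

**Type-I error control.** Under $H_0$ and given $\mathcal F_{s-1}$, the $b$ factors of $S_s$ are independent with mean one. So (6) with $X_s=W_s-W_{s-1}=W_{s-1}(S_s-1)$ yields
$$
1=\mathbb E[W_{t\wedge\gamma}]\ge\mathbb P(\gamma\le t)/\alpha .
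$$
Letting $t\to\infty$ gives $\mathbb P(\gamma<\infty)\le\alpha$.

**Consistency.** For an integer $k\ge1$, define the stopping time
$$
\tau_k=\inf\{t\ge0:\ W_t\ge1/\alpha\ \text{ or }\ G_{t+1}<-k\}.
$$
If $1\le s\le\tau_k$, neither condition held at time $s-1$, so $G_s\ge-k$ and $W_s\le2^bW_{s-1}\le2^b/\alpha$. The bounds $G_s\ge-k$ and $W_s\le 2^b/\alpha$ also hold at $s=0$. Now (6) with $X_s=\log S_s$ yields
$$
\mathbb E[G_{t\wedge\tau_k}]=\mathbb E[\log W_{t\wedge\tau_k}]\le\log(2^b/\alpha). \tag{7}
$$
As $G_{t\wedge\tau_k}\ge-k$, Fatou's lemma shows that $\liminf_tG_{t\wedge\tau_k}<\infty$ almost surely. Hence the event $\{\tau_k=\infty,\ G_t\to\infty\}$ has probability zero. A sequence tending to $+\infty$ is bounded below, so these countably many events cover $\{\gamma=\infty,\ G_t\to\infty\}$. Under (5), it follows that $\mathbb P(\gamma=\infty)=0$.

Finally, (2) implies that almost surely $a_t\ge1/t$ for all large $t$, which gives (5). $\qquad\blacksquare$

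### A.2 Proof of Proposition 4.4

If $\sum_t\varepsilon_t=\infty$, the condition implies (5), and Proposition 4.2 applies.

Suppose that $\sum_t\varepsilon_t<\infty$. Take the alternative of Example 2.2 and the models $g_\theta(w)=\theta w/2$, for $w\in\{-1,1\}$ and $\theta\in[0,q]$, so that $\widetilde g_\theta(z)=\theta z$. Choose $n$ such that
$$
4\sum_{t\ge n}\varepsilon_t<\min\Bigl\{q,\ \frac14,\ \frac{\log(1/\alpha)}{b}\Bigr\}.
$$
Set $\theta_t=0$ for $t<n$ and $\theta_t=4\varepsilon_t$ for $t\ge n$. By (3), $a_t\ge\varepsilon_t$ for all $t\ge n$. On every path and at every time,
$$
W_t\le\exp\Bigl(b\sum_{s\ge0}\theta_s\Bigr)<1/\alpha,
$$
so the test never rejects. $\qquad\blacksquare$
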